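# Differentially Private Regularized Optimization with Bounded Covariates: Heavy-Tailed Responses Are Cheaper Than Heavy-Tailed Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract:** The optimal excess risk of private convex optimization is known when the gradients have a bounded moment of order $k\ge2$. We show that this rate is polynomially pessimistic for regression with bounded covariates, provided that the moment bound holds conditionally on the covariates. Consider a convex loss of a linear predictor and any convex regularizer, with covariates and parameters in the Euclidean unit ball of $\mathbb R^p$. Under $\rho$-concentrated differential privacy with $\rho\le1$, we attain the expected excess risk
$$n^{-1/2}+\sqrt p/N+\min(p,N)^{1/2-1/k}/N^{1-1/k},\qquad N=n\sqrt\rho\ge1,$$
up to a constant when $k>2$ and a logarithm when $k=2$. We prove a matching minimax lower bound. Hence, if $\rho$ is constant or $p\ge N$, the minimax rate is the same as for Lipschitz losses, up to these factors. For losses that are linear in the response up to a Lipschitz term, we also give a black-box reduction to private Lipschitz problems in any geometry. It replaces the large responses with private binary labels. As an application, we obtain the minimax rate of the high-dimensional private lasso in this model, up to logarithms.

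*Key words and phrases:* Covariate balancing, generalized linear model, minimax rate, privacy protection, proximal gradient descent.

## 1. Introduction

In many sensitive datasets the response is heavy-tailed while the covariates are not. An insurance claim can be enormous, but the age, region and policy type of the claimant lie in known ranges. Motivated by such data, Xie et al. studied differentially private (DP) regularized optimization with heavy-tailed responses. They asked for better dependence on the dimension and for lower bounds.

Their analysis, like most work on private stochastic convex optimization (SCO) with heavy tails, uses the data only through a moment bound on the gradients. That model is now well understood. If the per-record Lipschitz constant has a bounded $k$th moment, the optimal excess risk under $\rho$-zero-concentrated differential privacy (zCDP) is
$$n^{-1/2}+(\sqrt p/N)^{1-1/k},\qquad N=n\sqrt\rho,\tag{1.1}$$
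up to logarithms (Lowy and Razaviyayn, 2023; Asi et al., 2024). For Lipschitz losses the second term is only $\sqrt p/N$. With $k=2$, $p=n$ and constant $\rho$, heavy tails thus appear to slow the rate from $n^{-1/2}$ to $n^{-1/4}$.

We show that this loss is avoidable when the tails come from the response. In the hard instances behind (1.1), a few records carry huge gradients, and the other records say nothing about their direction. In regression it is natural to bound the moments of the response *given the covariates*. Large responses can then occur only at covariate values that also occur with small responses, so the bulk of the sample shows in which directions the tail can act. The difficulty is that the bulk is private too, and its distribution is unknown and high-dimensional. Our methods use it without estimating that distribution.

We observe $D=\{z_1,\dots,z_n\}$, where the $z_i=(x_i,y_i)\in\mathcal X\times\mathbb R$ are independent and identically distributed (i.i.d.) and $\mathcal X\subset\mathbb R^p$. The goal is to minimize
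$$F(\beta)=\mathbb E\,\phi(\langle x,\beta\rangle,y)+g(\beta)\tag{1.2}$$
over $\mathcal B=\{\beta:g(\beta)<\infty\}$. We do not assume a correctly specified model, symmetric errors, or any eigenvalue condition on the covariates. Both $x_i$ and $y_i$ are protected. Under a conditional moment bound of order $k\ge2$, we make three contributions.

(1) For convex losses and regularizers, with $\mathcal X$ and $\mathcal B$ in the Euclidean unit ball, we give a proximal gradient method (Algorithm 1) that replaces the second term of (1.1) by
$$\frac{\sqrt p}{N}+\frac{\min(p,N)^{1/2-1/k}}{N^{1-1/k}},$$
with an extra logarithm when $k=2$. The last term never exceeds $N^{-1/2}$, whatever the dimension. In the example above, the risk is $O(n^{-1/2}\log n)$.

(2) For losses that are linear in the response up to a Lipschitz term, we give a reduction that works in every geometry (Algorithm 2 and Theorem 3). Any $(\epsilon,\delta)$-DP empirical risk minimizer for Lipschitz losses becomes a private method for heavy-tailed responses. The additional risk is $\tilde O\{\sqrt{V/(n\epsilon)}\}$, where $V$ is a non-private complexity. It equals $1$ for Euclidean balls and is $O(\log p)$ for $\ell_1$, group and nuclear-norm balls with covariates in the dual ball.

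(3) We prove lower bounds (Theorem 4). The rate in (1) is minimax optimal over the stated class. For the lasso on the $\ell_1$ ball with covariates in $[-1,1]^p$ and $p\ge n^{2/3}$, the minimax rate is $n^{-1/2}+(n\epsilon)^{-2(k-1)/(3k-2)}$ up to logarithms, when $\delta$ is polynomially small.

All bounds are in expectation. The proofs are given in the supplementary material after Section 7.

## 2. Related Work

Wang et al. (2020) introduced DP SCO with heavy-tailed data, and Kamath et al. (2022) improved the rates and proved lower bounds. Xie et al. added a non-smooth regularizer and obtained $\tilde O\{p^{2/3}/(n\epsilon)^{1/3}\}$ with high probability under coordinatewise second moments. Asi et al. (2024) attained (1.1) for general convex losses, and gave a linear-time method with this rate for smooth generalized linear models. Lowy (2026) treated pure DP. Hu et al. (2022) obtained $\tilde O\{(n\epsilon)^{-2/5}\}$ for the lasso under fourth moments of the covariates and the response. These works make unconditional moment assumptions. Ours is stronger, and the lower bound in (1.1) shows that some strengthening is necessary for our rates.

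Liu et al. (2023) and Chang et al. (2026) study private coefficient estimation in linear models with heavy-tailed noise, under distributional conditions on the design. Zhao et al. (2025) use a conditional moment bound like ours for nonparametric regression under label privacy.

Two lines of work supply ideas that we use. First, *unconstrained* Lipschitz generalized linear models admit dimension-free private rates (Jain and Thakurta, 2014; Song et al., 2021; Arora et al., 2022). Ullah et al. (2024) recover such rates under constraints when *public* unlabeled data are available. We apply the unconstrained phenomenon to the tail of the loss alone, without public data. Second, Beimel et al. (2015) reduce the labeled sample complexity of private classification by relabeling a sample before passing it to a private learner. Our reduction follows this outline, with a different mechanism based on the balancing programs of causal inference (Zubizarreta, 2015).

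## 3. Preliminaries

### 3.1 Differential privacy

Two datasets are adjacent if they differ in one record.

**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal M(D)\in O]\le e^\epsilon\,\mathbb P[\mathcal M(D')\in O]+\delta$ for all events $O$ and adjacent $D,D'$. It is $\rho$-zCDP if, for all $\alpha>1$ and adjacent $D,D'$, the Rényi divergence of order $\alpha$ between $\mathcal M(D)$ and $\mathcal M(D')$ is at most $\alpha\rho$.

We take $\epsilon,\rho\in(0,1]$ and $\Lambda=\log(1/\delta)\ge1$. We use three facts from Bun and Steinke (2016). Adding $\mathcal N(0,\sigma^2I)$ noise to a statistic of $\ell_2$ sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. The zCDP parameters add under adaptive composition. Finally, $\rho=\epsilon^2/(9\Lambda)$ implies $(\epsilon,\delta)$-DP. Our privacy guarantees hold for all datasets in $(\mathcal X\times\mathbb R)^n$, and the moment assumptions are used only for accuracy.

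### 3.2 Assumptions

Let $\|\cdot\|$ be the Euclidean norm, $\|v\|_{\mathcal B}=\max_{\beta\in\mathcal B}|\langle v,\beta\rangle|$, and $\mathcal K=\mathrm{conv}(\mathcal X\cup-\mathcal X)$. With independent random signs $\sigma_t$, define
$$\mathfrak R(T)=\sup\ \mathbb E\Big\|\sum_{t=1}^T\sigma_tx_t\Big\|_{\mathcal B},$$
where each $x_t\in\mathcal K$ may depend on $\sigma_1,\dots,\sigma_{t-1}$. This is the unnormalized sequential Rademacher complexity (Rakhlin et al., 2015). The letters $C$ and $c$ denote positive absolute constants, and $\tilde O$ hides powers of $\log(np/\delta)$. Fix a known $k\ge2$.

**(A1)** The sets $\mathcal X$ and $\mathcal B$ are nonempty and compact, $g$ is lower semicontinuous, and $|\langle x,\beta\rangle|\le1$ on $\mathcal X\times\mathcal B$. Without loss of generality, $\phi(0,y)=0$.

**(A2)** The sets $\mathcal X$ and $\mathcal B$ lie in the Euclidean unit ball, and $g$ is convex. Each $\phi(\cdot,y)$ is convex and $G(y)$-Lipschitz on $[-1,1]$, where $G$ is known and $\mathbb E[G(y)^k\mid x]\le1$ almost surely.

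**(A3)** We have $\phi(t,y)=b(t,y)-r(y)t$, where $b(\cdot,y)$ is $1$-Lipschitz on $[-1,1]$ and $\mathbb E[|r(y)|^k\mid x]\le1$ almost surely.

**(A4)** For a known $V>0$, $\mathfrak R(T)\le\sqrt{VT}$ for all integers $1\le T\le9n\Lambda$.

Section 4 uses (A1) and (A2). Section 5 uses (A1), (A3) and (A4). Up to scaling, (A2) covers least squares, Poisson, Gamma and expectile regression. The decomposition in (A3) covers least squares and canonical generalized linear models, with $r(y)=y$. It also covers every loss whose derivative in $t$ is uniformly Lipschitz, with $r(y)=-\partial_t\phi(0,y)$. A bound on $\mathbb E[|y|^k\mid x]$ holds, for example, if $y=f(x)+s(x)e$ with bounded $f$ and $s$ and an independent error with $k$ moments.

In (A4), $V=1$ works for Euclidean unit balls. For the $\ell_1$ ball with $\mathcal X=[-1,1]^p$, we can take $V=2\log(2p)$. For group-lasso and nuclear-norm balls with covariates in the dual ball, $V=O(\log p)$ (Kakade et al., 2012).

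### 3.3 Layers of the tail

Given $\tau\ge1$, let $\tau_j=2^j\tau$ and $I_0=[0,\tau]$. For $j\ge1$, let $I_j=(\tau_{j-1},\tau_j]$ and $a_j=\tau_{j-1}^{1-k}$. If $Y\ge0$ and $\mathbb E[Y^k\mid x]\le1$, then for $j\ge1$,
$$\mathbb E\big[Y1\{Y>\tau_{j-1}\}\mid x\big]\le a_j,\qquad \mathbb P(Y\in I_j)\le\tau_{j-1}^{-k}.\tag{3.1}$$
Thus layer $j$ has sensitivity $\tau_j$, but its conditional mean is at most $a_j$ at almost every $x$. Note that $\sum_{j\ge1}a_j\le2\tau^{1-k}$ and $a_j\le2^{-j}\tau_j$. For $t\ge1$, put
$$H_k(t)=\min\{\log_2(2t),\ (1-2^{1-k/2})^{-1}\}.$$
This is bounded when $k>2$ and equals $\log_2(2t)$ when $k=2$. Whenever $J\le\log_2(2t)$,
$$\sum_{j=1}^J\tau_{j-1}^{1-k/2}\le H_k(t)\,\tau^{1-k/2}.\tag{3.2}$$

## 4. Private Proximal Gradient Descent with Unconstrained Copies

Gradient perturbation costs a factor $\sqrt p$ because the noise passes through the proximal map. Without that map, noise affects a linear predictor only through $\langle x,\text{noise}\rangle$, whose size does not depend on $p$. We therefore give each layer of the tail its own copy of the parameter and never apply the proximal map to the copies. They are tied to the actual parameter through their predictions on *all* records.

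Extend $\phi(\cdot,y)$ to a convex $G(y)$-Lipschitz function on $\mathbb R$, and let $\chi_j(y)=1\{G(y)\in I_j\}$. For $W=(w_0,\dots,w_J)$, define
$$\tilde\ell(W,z)=\sum_{j=0}^J\chi_j(y)\,\phi(\langle x,w_j\rangle,y)+\sum_{j=1}^Ja_j\,|\langle x,w_j-w_0\rangle|.\tag{4.1}$$
The conditional bound (3.1) makes the second sum an exact penalty in the population. The gradient in $w_0$ has norm at most $3\tau$, however large the response is.

Let $\nabla_j\tilde\ell$ denote block $j$ of a subgradient, and let $\mathrm{prox}_{\gamma,g}(w)=\arg\min_\beta\{g(\beta)+\|\beta-w\|^2/(2\gamma)\}$.

> **Algorithm 1** DP proximal gradient descent with unconstrained copies
>
> **Input:** dataset $D$, moment order $k$, privacy parameter $\rho$
>
> 1. Set $N=n\sqrt\rho$, $q=\min(p,N)$, $\tau=(N/q)^{1/k}$ and $J=\lceil\log_2(q)/k\rceil$.
> 2. Set $u_0=(n^{-1/2}+\tau\sqrt p/N)^{-1}$, and $u_j=\sqrt{N/(\tau_ja_j)}$ for $1\le j\le J$.
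> 3. Set $\bar\Gamma^2=9\sum_{j=0}^Ju_j\tau_j^2$ and $T=\lceil n\bar\Gamma^4\rceil$. Initialize all $w_{0,j}$ at the same minimizer of $g$.
> 4. For $t=0,\dots,T-1$, with $W_t=(w_{t,0},\dots,w_{t,J})$:
>    - $\hat v_{t,j}\leftarrow n^{-1}\sum_i\nabla_j\tilde\ell(W_t,z_i)+\xi_{t,j}$ for $0\le j\le J$, with independent $\xi_{t,j}\sim\mathcal N(0,36\tau_j^2TN^{-2}I_p)$
>    - $w_{t+1,0}\leftarrow\mathrm{prox}_{u_0/T,\,g}(w_{t,0}-u_0\hat v_{t,0}/T)$
>    - $w_{t+1,j}\leftarrow w_{t,j}-u_j\hat v_{t,j}/T$ for $1\le j\le J$
>
> **Output:** $\bar\beta=T^{-1}\sum_{t=0}^{T-1}w_{t,0}$

**Theorem 1.** *Assume (A1), (A2) and $N\ge1$. Algorithm 1 is $\rho$-zCDP, and*
$$\mathbb E\,F(\bar\beta)-\min F\le C\Big\{\frac1{\sqrt n}+\frac{\sqrt p}{N}+H_k(q)\,\frac{q^{1/2-1/k}}{N^{1-1/k}}\Big\}.$$

The first two terms are the optimal rate for Lipschitz losses. For $p\le N$, the third improves on the privacy term of (1.1) by the factor $p^{1/(2k)}$, apart from $H_k(q)$. The theorem requires neither smoothness of the loss nor Lipschitz continuity of $g$. The number of iterations is polynomial in $n$, and we have not optimized it.

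**Remark 1.** The proof extends to infinite variance, $1<k<2$. Take $\tau=1$ and $J=\lceil\log_2(N)/k\rceil$, and replace the constants $9$ and $36$ by large enough constants depending on $k$. Then $\sum_ja_j$ is bounded in terms of $k$, and the last layer dominates the sum over layers. The resulting risk is $O_k\{\sqrt p/N+N^{-(1-1/k)}\}$.

## 5. Reduction to Lipschitz Losses via Private Relabeling

### 5.1 Binary labels for the tail

Under (A3), the large responses enter (1.2) only through the vector
$$\mu_\tau=\mathbb E\big[r(y)1\{|r(y)|>\tau\}\,x\big].$$
We construct bounded labels $s_i$, one for each of $m$ records, such that $m^{-1}\sum_is_ix_i\approx\mu_\tau$. The idea is to spread each large response over many covariates, so thinly that the labels themselves can be published. For this we need a smooth surrogate for $\|\cdot\|_{\mathcal B}$. The construction below is of Burkholder type (see Foster et al., 2018).

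**Lemma 1.** *If $\mathfrak R(T)\le\sqrt{VT}$, there is a convex function $\Psi_T$ such that, for all $v\in\mathbb R^p$ and $e\in\mathcal K$,*
$$\|v\|_{\mathcal B}\le\Psi_T(v)\le\|v\|_{\mathcal B}+\sqrt{VT},\qquad \Psi_T(v+e)+\Psi_T(v-e)-2\Psi_T(v)\le2\sqrt{V/T}.$$
*Suppose that $\omega:\mathrm{conv}(\mathcal B\cup-\mathcal B)\to[0,V/2]$ is continuous and $1$-strongly convex for the seminorm $\max_{x\in\mathcal X}|\langle x,\cdot\rangle|$. Then one can take $\Psi_T(v)=\sqrt{VT}/2+\max_\beta\{\langle v,\beta\rangle-\sqrt{T/V}\,\omega(\beta)\}$.*

> **Algorithm 2** Private relabeling
>
> **Input:** records $(x_i,y_i)_{i=1}^m$, threshold $\tau\ge1$, and $k$, $\delta$, $V$
>
> 1. Set $\kappa=11\sqrt\Lambda$ and $\nu=4\tau^{1-k/2}$. Let $J$ be the largest $j$ with $\kappa\sqrt m\,a_j\ge\nu$, or $0$ if there is none.
> 2. For $j=1,\dots,J$:
>    - $T_j\leftarrow\lceil m\kappa^2a_j^2/\nu^2\rceil$ and $\lambda_j\leftarrow2\tau_j\sqrt{VT_j}/(ma_j^2)$
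>    - $\Phi_j(v)\leftarrow3\tau_j\Psi_{T_j}\{v/(3\tau_j)\}$ and $r_{ij}\leftarrow r(y_i)1\{|r(y_i)|\in I_j\}$
>    - $h^{(j)}\leftarrow\arg\min_{h\in[-a_j,a_j]^m}\ \Phi_j\big\{\sum_i(r_{ij}-h_i)x_i\big\}+\lambda_j\|h\|^2/2$
> 3. Draw $s_i\in\{-\nu,\nu\}$ independently, with mean $\sum_jh_i^{(j)}$.
>
> **Output:** $(s_1,\dots,s_m)$

Step 3 is well defined because $\sum_ja_j\le\nu/2$. The labels satisfy $|s_i|\le4$.

**Theorem 2.** *Assume (A1), (A3), (A4) and $m\le n$. Algorithm 2 is $(3,\delta)$-DP with respect to whole records. For i.i.d. input,*
$$\mathbb E\Big\|\frac1m\sum_{i=1}^ms_ix_i-\mu_\tau\Big\|_{\mathcal B}\le49\,H_k(3n\Lambda)\,\tau^{1-k/2}\sqrt{\frac{V\Lambda}{m}}.$$

The sum $\sum_is_ix_i$ is not private, because it involves the covariates. It is, however, a sum of bounded terms, each of which depends on one record once the labels are fixed. For example, take least squares with $m=n$ and $\tau=1$. Any private method for responses in $[-5,5]$ can then be run on the records $(x_i,\ y_i1\{|y_i|\le1\}+s_i)$, at an additional privacy cost of $(3,\delta)$.

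### 5.2 The reduction

For small $\epsilon$ we relabel a random subsample. For $M\ge1$, define an *$M$-bounded problem* to be the minimization of
$$\hat F(\beta)=\frac1n\sum_{i=1}^n\{b(\langle x_i,\beta\rangle,y_i)-\langle v_i,\beta\rangle\}+g(\beta),\qquad v_i\in M\mathcal K,$$
where the $i$th record is $(x_i,y_i,v_i)$. Its losses are Lipschitz.

**Theorem 3.** *Assume (A1), (A3), (A4), $n\epsilon\ge2$ and $1\le\tau\le n$. Let $\mathcal A$ be an $(\epsilon,\delta)$-DP algorithm whose expected excess empirical risk is at most $\alpha$ on every $9\tau$-bounded problem. One call to Algorithm 2 and one call to $\mathcal A$ give a $(150\epsilon,30\delta)$-DP estimator $\hat\beta$ with*
$$\mathbb E\,F(\hat\beta)-\min F\le\alpha+C\,H_k(3n\Lambda)\Big\{\sqrt{\frac Vn}+\tau^{1-k/2}\sqrt{\frac{V\Lambda}{n\epsilon}}\Big\}.$$

With $\tau=1$, the additional risk is $\tilde O\{\sqrt{V/(n\epsilon)}\}$. In the examples of Section 3.2, this is the usual non-private rate for $n\epsilon$ observations, up to logarithms. The dimension enters only through $V$ and $\alpha$.

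**Remark 2.** Theorems 2 and 3 do not require convexity of $b$, $g$ or $\mathcal B$. They apply to any class of bounded nonlinear predictors on a finite covariate space: let $x$ range over the basis vectors and let $\beta$ be the table of predictions. We assume that the convex programs in Algorithm 2 are solved exactly. They are explicit when a function $\omega$ as in Lemma 1 is available.

**Corollary 1.** *Let $\mathcal X=[-1,1]^p$, and let $g(\beta)=\lambda\|\beta\|_1$ on the unit $\ell_1$ ball, with any $\lambda\ge0$. Assume (A3), with $b(\cdot,y)$ convex and $\partial_tb(\cdot,y)$ $1$-Lipschitz. There is an $(\epsilon,\delta)$-DP estimator with expected excess risk*
$$\tilde O\big\{n^{-1/2}+(n\epsilon)^{-\zeta}\big\},\qquad\zeta=\frac{2(k-1)}{3k-2}.$$

The exponent is $1/2$ at $k=2$. As $k\to\infty$ it tends to $2/3$, the exponent for bounded data (Talwar et al., 2015). The corollary includes the lasso, but it needs no lower bound on the curvature of the loss.

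## 6. Lower Bounds

Call an estimator *$N$-private* if it is $\rho$-zCDP with $N=n\sqrt\rho$, or $(\epsilon,\delta)$-DP with $N=n\epsilon$ and $\delta\le1/(100n)$.

**Theorem 4.** *Let $N\ge1$ and $q=\min(p,N)$. Let $g$ be the indicator of $\mathcal B$, and let $\hat\beta\in\mathcal B$ be $N$-private.*

*(a) Let $\mathcal X$ and $\mathcal B$ be the Euclidean unit ball and $\phi(t,y)=-yt$. For some distribution with $\mathbb E[|y|^k\mid x]\le1$,*
$$\mathbb E\,F(\hat\beta)-\min F\ge c\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt p}N+\frac{q^{1/2-1/k}}{N^{1-1/k}}\Big\}.\tag{6.1}$$

*(b) Let $\mathcal X=[-1,1]^p$ with $p\ge n^{2/3}$, let $\mathcal B$ be the unit $\ell_1$ ball, and let $\phi(t,y)=t^2/2-yt$. For some distribution with $\mathbb E[|y|^k\mid x]\le1$,*
$$\mathbb E\,F(\hat\beta)-\min F\ge c\,(n^{-1/2}+N^{-\zeta}).$$

Under (A1) and (A2), a minimizer of $g$ has excess risk at most $2$. Theorems 1 and 4(a) therefore give the following result.

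**Corollary 2.** *For $N\ge1$, the $\rho$-zCDP minimax excess risk over all problems satisfying (A1) and (A2) has the order of the right-hand side of (6.1). The upper and lower bounds differ by a factor depending only on $k$ when $k>2$, and by $O\{\log(2q)\}$ when $k=2$.*

If $\rho$ is constant or $p\ge N$, the third term of (6.1) is dominated by the first two. Heavy-tailed responses then leave the minimax rate unchanged, up to these factors. For $(\epsilon,\delta)$-DP with $\delta\le1/(100n)$, our bounds match up to a further $O(\sqrt\Lambda)$. Theorem 4(b) shows that Corollary 1 is optimal up to logarithms when $p\ge n^{2/3}$ and $\delta$ is in this range.

## 7. Discussion

A moment bound on the gradients ignores the relation between the tail and the bulk of a regression sample. With bounded covariates and conditional moments, that relation can be used privately. The resulting rate is polynomially better than the best possible one under gradient moments alone.

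Several questions remain. First, our lower bounds concern the worst loss and regularizer in each class, and particular problems may be easier. Second, we leave a logarithmic gap at $k=2$ and do not treat high-probability bounds or pure DP. Third, Theorem 2 uses sequential complexity, and we do not know whether ordinary Rademacher complexity suffices. Finally, our algorithms need $k$ and the scale of the conditional moment as inputs. We have not tested them numerically.

## Supplementary Materials

### S1. Proof of Theorem 1

Put $G_0=G\chi_0+2$ and $G_j=G\chi_j+a_j$ for $j\ge1$, so that $\|\nabla_j\tilde\ell\|\le G_j\le3\tau_j$. Since $\mathbb EG^2\le1$, and by (3.1),
$$\mathbb EG_0^2\le9,\qquad\mathbb EG_j^2\le2\tau_ja_j+2a_j^2\le3\tau_ja_j\quad(j\ge1).\tag{S.1}$$

**Privacy.** A record lies in at most one layer, and $\sum_{j\ge1}a_j/\tau_j\le1$. Hence $\sum_{j\ge0}G_j^2/\tau_j^2\le9+4=13$. After block $j$ is divided by $\tau_j$, the average subgradient has sensitivity $2\sqrt{13}/n$ and the noise has variance $36T/N^2$. Each iteration is thus $(\rho/T)$-zCDP, and composition gives the claim.

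**Exact penalty.** Let $\tilde L(W)=\mathbb E\tilde\ell(W,z)$, and let $\tilde L_D$ be its empirical version. Put $L_J(\beta)=\mathbb E[1\{G\le\tau_J\}\phi(\langle x,\beta\rangle,y)]$. Conditioning on $x$ and using (3.1) gives, for $j\ge1$,
$$\big|\mathbb E\,\chi_j\{\phi(\langle x,w_j\rangle,y)-\phi(\langle x,w_0\rangle,y)\}\big|\le a_j\,\mathbb E|\langle x,w_j-w_0\rangle|.$$
Therefore, for every $W$,
$$0\le\tilde L(W)-L_J(w_0)\le2\sum_{j\ge1}a_j\,\mathbb E|\langle x,w_j-w_0\rangle|.\tag{S.2}$$

**Optimization.** Let $\beta^*$ minimize $F$, and write $v_{t,j}=\hat v_{t,j}-\xi_{t,j}$. With $\gamma=u_0/T$, optimality of the proximal step gives
$$\langle\hat v_{t,0},w_{t,0}-\beta^*\rangle+g(w_{t+1,0})-g(\beta^*)\le\frac{\|w_{t,0}-\beta^*\|^2-\|w_{t+1,0}-\beta^*\|^2}{2\gamma}+\frac\gamma2\|\hat v_{t,0}\|^2.$$
We sum over $t<T$ and use $g(w_{0,0})\le g(w_{T,0})$. The noise $\xi_{t,0}$ is independent of $(W_t,D)$, so
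$$\frac1T\sum_t\mathbb E\{\langle v_{t,0},w_{t,0}-\beta^*\rangle+g(w_{t,0})-g(\beta^*)\}\le\frac2{u_0}+\frac{18u_0\tau^2p}{N^2}+\frac{9u_0\tau^2}{2T}.\tag{S.3}$$

For the copies we use a comparator that moves with the noise. Let $w^*_{t,0}=\beta^*$, and for $j\ge1$ let
$$w^*_{t,j}=\beta^*-\frac{u_j}T\sum_{s<t}\xi_{s,j}.$$
The difference $w_{t,j}-w^*_{t,j}$ changes by exactly $-u_jv_{t,j}/T$ at step $t$. Expanding its squared norm and telescoping gives
$$\frac1T\sum_t\langle v_{t,j},w_{t,j}-w^*_{t,j}\rangle\le\frac2{u_j}+\frac{9u_j\tau_j^2}{2T}.\tag{S.4}$$
By convexity, $\tilde L_D(W_t)-\tilde L_D(W_t^*)\le\sum_{j\ge0}\langle v_{t,j},w_{t,j}-w^*_{t,j}\rangle$.

The comparator $W_t^*$ is independent of $D$. For fixed $x$, the variable $\langle x,w^*_{t,j}-\beta^*\rangle$ is a centered Gaussian with standard deviation at most $6u_j\tau_j/N$. By (S.2),
$$\mathbb E\tilde L_D(W_t^*)\le L_J(\beta^*)+\frac{12}N\sum_{j\ge1}u_j\tau_ja_j.\tag{S.5}$$

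**Generalization.** We adapt the stability argument of Bassily et al. (2020). Equip the lifted space with the norm $\|W\|_u^2=\sum_j\|w_j\|^2/u_j$. In this norm, $\tilde\ell(\cdot,z)$ is $\Gamma(z)$-Lipschitz, where $\Gamma^2=\sum_ju_jG_j^2\le\bar\Gamma^2$. Algorithm 1 is a noisy proximal subgradient method for this norm, with step size $1/T$.

Replace $z_i$ by an independent copy $z_i'$, and run the algorithm again with the same noise. Let $d_t$ be the distance between the two iterates, and let $A=\{\Gamma(z_i)+\Gamma(z_i')\}/n$. The proximal map is nonexpansive, and the subgradients of the $n-1$ common losses are monotone. Hence
$$d_{t+1}^2\le d_t^2+2d_tA/T+4\bar\Gamma^2/T^2.$$
Summing shows that $d=\max_{t\le T}d_t$ satisfies $d^2\le2dA+4\bar\Gamma^2/T$, so $d\le2A+2\bar\Gamma/\sqrt T$. The second run is independent of $z_i$ and has the same law as the first. Thus, by (S.1) and $N\le n$,
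$$\mathbb E\{\tilde L(W_t)-\tilde L_D(W_t)\}\le\frac{4\mathbb E\Gamma^2}n+\frac{2\bar\Gamma^2}{\sqrt T}\le\frac{36u_0}n+\frac{12}N\sum_{j\ge1}u_j\tau_ja_j+\frac{2\bar\Gamma^2}{\sqrt T}.\tag{S.6}$$

**Conclusion.** Combine (S.3)–(S.6) with the left inequality of (S.2) and convexity of $L_J+g$. Since $|F-L_J-g|\le a_{J+1}$ on $\mathcal B$,
$$\mathbb EF(\bar\beta)-F(\beta^*)\le\frac2{u_0}+u_0\Big(\frac{18\tau^2p}{N^2}+\frac{36}n\Big)+\sum_{j=1}^J\Big(\frac2{u_j}+\frac{24u_j\tau_ja_j}N\Big)+\frac{3\bar\Gamma^2}{\sqrt T}+2a_{J+1}.$$
The first two terms total at most $38(n^{-1/2}+\tau\sqrt p/N)$. The sum equals $26\sum_j\sqrt{\tau_ja_j/N}$, which is at most $37H_k(q)\tau^{1-k/2}/\sqrt N$ by (3.2). The choice of $T$ gives $3\bar\Gamma^2/\sqrt T\le3/\sqrt n$. Since $\tau_J^k\ge N$, we also have $a_{J+1}\le\tau^{1-k/2}/\sqrt N$.

Finally, $\tau^{1-k/2}/\sqrt N=q^{1/2-1/k}/N^{1-1/k}$. The term $\tau\sqrt p/N$ equals this quantity when $p\le N$, and equals $\sqrt p/N$ otherwise. ∎

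### S2. Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** Define
$$\Psi_T(v)=\sup\ \mathbb E\Big\{\Big\|v+\sum_{t\le S}\sigma_tx_t\Big\|_{\mathcal B}-S\sqrt{V/T}\Big\},$$
where the supremum is over bounded stopping times $S$ and predictable $x_t\in\mathcal K$. This is a supremum of convex functions, and $S=0$ gives the lower bound.

For the upper bound, split time into blocks of length $T$. Block $l\ge0$ contributes only if $S>lT$, which is known when the block begins. Given the past, its contribution has expected seminorm at most $\mathfrak R(T)$. Thus
$$\mathbb E\Big\|\sum_{t\le S}\sigma_tx_t\Big\|_{\mathcal B}\le\sqrt{VT}\;\mathbb E\lceil S/T\rceil\le\sqrt{VT}+\sqrt{V/T}\;\mathbb ES.$$
Next, take $x_1=e$ and continue nearly optimally from $v\pm e$. This gives $\Psi_T(v)\ge\{\Psi_T(v+e)+\Psi_T(v-e)\}/2-\sqrt{V/T}$, as required.

For the explicit function, convexity and the first two bounds are immediate. Let $\beta_\pm$ be maximizers at $v\pm e$, and let $\Delta=\max_{x\in\mathcal X}|\langle x,\beta_+-\beta_-\rangle|$. Evaluating the objective for $v$ at their midpoint bounds the second difference by $\Delta-\sqrt{T/V}\Delta^2/4\le\sqrt{V/T}$. ∎

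**Proof of Theorem 2.** Since $a_j/\nu\le2^{-(j-1)}/4$, we have $T_j\le9m\Lambda$ and $J\le\log_2(6n\Lambda)$. Hence Lemma 1 applies to every $T_j$, and (3.2) applies with $t=3n\Lambda$.

*Sensitivity.* Let two inputs differ in record $1$, and mark quantities for the second input with a prime. Fix $j$, write $h=h^{(j)}$, and let $v=\sum_i(r_{ij}-h_i)x_i$. By the optimality conditions, there is $w\in\partial\Phi_j(v)$ such that each $h_i$ is the projection of $\langle w,x_i\rangle/\lambda_j$ onto $[-a_j,a_j]$. For $i\ge2$ this implies
$$\lambda_j(h_i-h_i')^2\le(h_i-h_i')\langle w-w',x_i\rangle.$$
Put $e=(r_{1j}-h_1)x_1-(r'_{1j}-h_1')x_1'$, so that $\sum_{i\ge2}(h_i-h_i')x_i=e-v+v'$. Summing over $i\ge2$ and applying the subgradient inequality three times gives
$$\begin{aligned}\lambda_j\sum_{i\ge2}(h_i-h_i')^2&\le\langle w,v'+e-v\rangle+\langle w',v-v'\rangle+\langle w',-e\rangle\\&\le\Phi_j(v'+e)+\Phi_j(v'-e)-2\Phi_j(v').\end{aligned}$$

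Now $e\in c_j\mathcal K$, where $c_j=|r_{1j}|+|r'_{1j}|+2a_j\le3\tau_j$. The second difference is convex in $e$ and vanishes at $e=0$. By Lemma 1 it is therefore at most $2c_j\sqrt{V/T_j}$, and so
$$\sum_{i\ge2}(h_i-h_i')^2\le\frac{c_j}{\tau_j}\cdot\frac{ma_j^2}{T_j}\le\frac{c_j}{\tau_j}\cdot\frac{\nu^2}{\kappa^2}.$$
Each of the two differing records lies in at most one layer. Thus $\sum_j\sqrt{c_j/\tau_j}\le2+\sum_j\tau_{j-1}^{-k/2}\le4$. The vector of means of $(s_2,\dots,s_m)$ consequently changes by at most $4\nu/\kappa$ in Euclidean norm.

*Privacy.* The log-odds of $s_i$ is $\log\{(1+u)/(1-u)\}$ with $u=\mathbb Es_i/\nu\in[-1/2,1/2]$. This function is $8/3$-Lipschitz there. So the changes $\Delta_i$ in log-odds satisfy $\sum_{i\ge2}\Delta_i^2\le\{32/(3\kappa)\}^2\le1/\Lambda$.

The log-likelihood ratio of the output is a sum of independent terms. Term $i\ge2$ has range $|\Delta_i|$, and its mean is at most $\Delta_i^2/8$ by Hoeffding's lemma. By Hoeffding's inequality, the sum of these terms exceeds $1/8+1/\sqrt2$ with probability at most $\delta$. Term $1$ is at most $\log3$. The total therefore exceeds $3$ with probability at most $\delta$, which gives $(3,\delta)$-DP.

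*Accuracy.* Given the data, the vectors $r_{ij}x_i/\tau_j$ lie in $\mathcal K$. The expected number of nonzero ones is at most $m\tau_{j-1}^{-k}$. By (A4) and Jensen's inequality,
$$\mathbb E\Big\|\sum_i\sigma_ir_{ij}x_i\Big\|_{\mathcal B}\le2\tau_{j-1}^{1-k/2}\sqrt{Vm}.\tag{S.7}$$
By (3.1), the vector with entries $h_i^\circ=\mathbb E[r_{ij}\mid x_i]$ is feasible in step 2. Comparing objective values and using Lemma 1 gives
$$\Big\|\sum_i(r_{ij}-h_i^{(j)})x_i\Big\|_{\mathcal B}\le\Big\|\sum_i(r_{ij}-h_i^\circ)x_i\Big\|_{\mathcal B}+4\tau_j\sqrt{VT_j}.$$
For $j\le J$ we have $T_j\le2m\kappa^2a_j^2/\nu^2$. Also $\tau_ja_j\le\nu\tau_{j-1}^{1-k/2}/2$. So the last term is at most $32\sqrt\Lambda\,\tau_{j-1}^{1-k/2}\sqrt{Vm}$.

By symmetrization conditionally on the covariates, the first term has expectation at most twice the bound in (S.7). By ordinary symmetrization, the same holds for $\|\sum_i(r_{ij}x_i-\mathbb E\,r_{ij}x_i)\|_{\mathcal B}$. Hence
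$$\mathbb E\Big\|\frac1m\sum_ih_i^{(j)}x_i-\mathbb E\,r_{1j}x_1\Big\|_{\mathcal B}\le40\,\tau_{j-1}^{1-k/2}\sqrt{V\Lambda/m}.$$
We sum over $j$ using (3.2). The rounding in step 3 adds at most $2\nu\mathfrak R(m)/m\le8\tau^{1-k/2}\sqrt{V/m}$, again by symmetrization. The responses above $\tau_J$ add at most $a_{J+1}\mathfrak R(1)\le\nu\sqrt{V/m}/\kappa\le\tau^{1-k/2}\sqrt{V/m}$. These bounds total at most the stated amount. ∎

### S3. Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Let $l=\lceil1/\epsilon\rceil$ and $m=\lfloor n/l\rfloor$. Then $l\epsilon\le2$, $ml\ge n/2$ and $m\ge n\epsilon/4$. Draw $m$ records uniformly without replacement, and apply Algorithm 2 to them. Denote their covariates by $\tilde x_1,\dots,\tilde x_m$ and their labels by $s_1,\dots,s_m$.

Start with $v_i=r(y_i)1\{|r(y_i)|\le\tau\}x_i$ for $i\le n$. For each $j\le m$, add $\{n/(ml)\}s_j\tilde x_j$ to each of $v_{(j-1)l+1},\dots,v_{jl}$. Then $v_i\in(\tau+8)\mathcal K\subset9\tau\mathcal K$. Let $\hat\beta$ be the output of $\mathcal A$ on the records $(x_i,y_i,v_i)$.

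*Privacy.* Let $\mathcal M(D_1,D_2)$ be this procedure with the subsample drawn from $D_2$ and everything else taken from $D_1$. For fixed $D_2$, it is $(\epsilon,\delta)$-DP in $D_1$.

Now fix $D_1$. The labels are $(3,\delta)$-DP in the subsample. Given the labels, one subsampled record affects $l$ inputs of $\mathcal A$, so group privacy gives $(2,e^2l\delta)$-DP. By composition, the output is $(5,9l\delta)$-DP in the subsample.

Sampling a fraction $f$ without replacement turns $(\epsilon_0,\delta_0)$-DP into $(\log\{1+f(e^{\epsilon_0}-1)\},f\delta_0)$-DP (Balle et al., 2018). Here $f\le1/l\le\epsilon$, so $\mathcal M$ is $(148\epsilon,9\delta)$-DP in $D_2$. Changing the two arguments in turn shows that $\mathcal M(D,D)$ is $(150\epsilon,30\delta)$-DP.

*Accuracy.* The excess risk is at most $\alpha+2\,\mathbb E\sup_{\mathcal B}|\hat F-F|$. The difference $\hat F-F$ has three parts.

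- The part involving $b$ contributes at most $4\sqrt{V/n}$, by symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12).
- For the responses up to $\tau$, split at $1,2,4,\dots$ and apply symmetrization, (S.7) and (3.2) with base threshold $1$. This gives at most $\{2+4H_k(n)\}\sqrt{V/n}$.
- The remaining part is at most $\|m^{-1}\sum_js_j\tilde x_j-\mu_\tau\|_{\mathcal B}$. The subsample is i.i.d., so Theorem 2 bounds its expectation. ∎

**Proof of Corollary 1.** We use the following result of Talwar et al. (2014). Consider convex losses that are $L_1$-Lipschitz in the $\ell_1$ norm and have curvature constant $O(1)$, on a polytope with $K$ vertices in the unit $\ell_1$ ball. Then private Frank–Wolfe has expected excess empirical risk $O\{L_1^{2/3}\log(nK)\sqrt\Lambda/(n\epsilon)^{2/3}\}$.

Consider an $M$-bounded problem. If $\lambda\ge1+M$, then $\beta=0$ is optimal. Otherwise write $\beta=\beta^+-\beta^-$, with $\beta^\pm\ge0$ and $\sum_l(\beta_l^++\beta_l^-)\le1$, and replace the penalty by $\lambda\sum_l(\beta_l^++\beta_l^-)$. This preserves the minimum and can only increase the objective. The cited result applies with $K=2p+1$ and $L_1\le2(1+M)$.

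Thus $\alpha=\tilde O[\{\tau/(n\epsilon)\}^{2/3}]$. Apply Theorem 3 with $V=2\log(2p)$ and $\tau=(n\epsilon)^{1/(3k-2)}$, after rescaling $\epsilon$ and $\delta$ by constants. Both $\{\tau/(n\epsilon)\}^{2/3}$ and $\tau^{1-k/2}(n\epsilon)^{-1/2}$ equal $(n\epsilon)^{-\zeta}$. For bounded $n\epsilon$ the claim is trivial. ∎

### S4. Proof of Theorem 4

We use the fingerprinting method (Bun et al., 2014; Dwork et al., 2015), in the score form of Cai et al. (2021). The covariates will be supported on the first $d$ coordinates, and $M$ denotes those coordinates of $\hat\beta$. Let $\Delta$ be an almost sure bound on $\|M\|_1$, and let $R=(\mathbb E\|M\|^2)^{1/2}$.

**Lemma 2.** *Let $U(z)\in\mathbb R^d$ satisfy $\mathbb EU=0$, $\|U\|_\infty\le2$, $\mathbb P(U\ne0)\le\eta$, and $\mathbb E\langle u,U\rangle^2\le\eta\|u\|^2$ for all $u$. If $M$ is $N$-private, then*
$$\sum_{i=1}^n\mathbb E\langle M,U(z_i)\rangle\le\eta\,(3NR+\Delta/25).$$

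*Proof.* Let $M'$ be the output when $z_i$ is replaced by an independent copy. Put $A=\langle M,U(z_i)\rangle$ and $A'=\langle M',U(z_i)\rangle$. Then $\mathbb EA'=0$ and $\mathbb EA'^2\le\eta R^2$. Condition on all the records, including the copy, and let $\varsigma^2$ be the conditional second moment of $A'$.

Under $(\epsilon,\delta)$-DP, compare positive and negative parts separately, using $|A|,|A'|\le2\Delta$. The conditional means of $A$ and $A'$ then differ by at most $(e^\epsilon-1)\varsigma+4\delta\Delta$. Under zCDP, the $\chi^2$ divergence is at most $e^{2\rho}-1$, so they differ by at most $(e^{2\rho}-1)^{1/2}\varsigma$.

In both cases the difference is at most $(3N\varsigma+\Delta/25)/n$, and it vanishes when $U(z_i)=0$. Since $\varsigma$ also vanishes on that event, the Cauchy–Schwarz inequality gives $\mathbb E\varsigma\le\eta R$. Summing over $i$ completes the proof. ∎

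Below, a parameter $\theta$ is drawn from a prior and $\bar M(\theta)=\mathbb E_\theta M$. The records take finitely many values, so $\bar M$ is smooth. We apply Lemma 2 for each $\theta$ and average. By Jensen's inequality, $R^2$ may then include the average over $\theta$. Let $B\sim\mathrm{Bernoulli}(\eta)$.

**The term $\sqrt p/N$ in (a).** Take $d=\min(p,\lfloor N^2\rfloor)$ and $\eta=\sqrt d/(10N)$, with $\theta$ uniform on $[-1,1]^d$. Let $\xi\in\{\pm1\}^d$ have independent coordinates and mean $\theta$, independently of $B$. Set $x=B\xi/\sqrt d$, $y=1$ and $U=B(\xi-\theta)$.

Differentiating the likelihood and integrating by parts gives
$$\sum_i\mathbb E\langle M,U(z_i)\rangle=\mathbb E\sum_l(1-\theta_l^2)\,\partial_l\bar M_l=2\,\mathbb E\langle M,\theta\rangle.$$
Here $R\le1$ and $\Delta=\sqrt d\le N$, so Lemma 2 yields $\mathbb E\langle M,\theta\rangle\le0.152\sqrt d$. On the other hand, $\mathbb E\|\theta\|\ge\mathbb E\|\theta\|^2/\sqrt d=\sqrt d/3$. The average excess risk is therefore
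$$\frac\eta{\sqrt d}\{\mathbb E\|\theta\|-\mathbb E\langle M,\theta\rangle\}\ge\frac\eta6\ge c\min(1,\sqrt p/N).$$

**A family with heavy-tailed responses.** Now let $\xi$ be uniform on $\{\pm1\}^d$, and let $\gamma\in(0,1]$. Draw $s\in\{\pm1\}$ with $\mathbb E[s\mid\xi]=(\gamma/2)\sin\langle\theta,\xi\rangle$, with $B$ independent of $(\xi,s)$. Set $y=\eta^{-1/k}Bs$, so that $\mathbb E[|y|^k\mid\xi]=1$.

Let $Q(\theta)=\mathbb E\cos\langle\theta,\xi\rangle=\prod_l\cos\theta_l$. Then
$$\mathbb E_\theta[y\xi]=\frac A2\,w(\theta),\qquad A=\gamma\eta^{1-1/k},\qquad w=-\nabla Q=\mathbb E[\xi\sin\langle\theta,\xi\rangle].$$
We have $\|w\|\le1$, because $\langle u,w\rangle\le\mathbb E|\langle u,\xi\rangle|\le\|u\|$.

Give $\theta$ the density proportional to $Q^d$ on $(-\pi/2,\pi/2)^d$. Its coordinates are independent, with $\mathbb E\cos^2\theta_l=(d+1)/(d+2)$. Hence
$$\mathbb E\|w\|\ge\mathbb E\|w\|^2=\frac d{d+1}\Big(\frac{d+1}{d+2}\Big)^d\ge\frac1{2e}>0.18.\tag{S.8}$$

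The score of one record is
$$U=\frac{Bs\gamma\cos\langle\theta,\xi\rangle}{2+s\gamma\sin\langle\theta,\xi\rangle}\,\xi.$$
The scalar factor is at most $\gamma B$ in absolute value, so $U$ satisfies the conditions of Lemma 2. Moreover, $\mathrm{div}\,\bar M=\sum_i\mathbb E_\theta\langle M,U(z_i)\rangle$. Since $Q^{d+1}$ vanishes on the boundary, integration by parts gives $\mathbb E\langle M,w\rangle=\mathbb E[Q\,\mathrm{div}\,\bar M]/(d+1)$. We bound the divergence by Lemma 2 or by the Cauchy–Schwarz inequality, and use $0\le Q\le1$:
$$\mathbb E\langle M,w\rangle\le d^{-1}\min\big\{\eta(3NR+\Delta/25),\ \gamma R\sqrt{nd}\big\}.$$

We use two choices of parameters.

- (i) For $d\le N$, take $\gamma=1$ and $\eta=d/(100N)$. Then $\mathbb E\langle M,w\rangle\le0.03R+\Delta/(2500N)$.
- (ii) For $d\le n$, take $\eta=1$ and $\gamma=0.03\sqrt{d/n}$. Then $\mathbb E\langle M,w\rangle\le0.03R$.

**The other terms in (a).** Let $x=\xi/\sqrt d$. Since $R\le1$ and $\Delta=\sqrt d$, both choices give $\mathbb E\langle M,w\rangle\le0.031$. By (S.8), the average excess risk is
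$$\frac A{2\sqrt d}\{\mathbb E\|w\|-\mathbb E\langle M,w\rangle\}\ge\frac A{16\sqrt d}.$$
Choice (i) with $d=\lfloor q\rfloor$ gives $c\,q^{1/2-1/k}/N^{1-1/k}$. Choice (ii) with $d=1$ gives $c/\sqrt n$. Taking the largest of the three lower bounds proves (6.1).

**Part (b).** Let $x=\xi$ and $\Delta=1$. Suppose that $A^2d\le1$. Then $Aw/2$ lies in the $\ell_1$ ball and minimizes the risk, and the excess risk equals $\|M-Aw/2\|^2/2$.

Under choice (i), $A\ge\eta\ge1/(100N)$, so $1/(2500N)\le A/25$. Under either choice, (S.8) therefore gives
$$\mathbb E\|M-Aw/2\|^2\ge R^2-0.03AR-0.04A^2+0.045A^2\ge A^2/250.$$
Choice (i) with $d=\lfloor N^\zeta\rfloor$ has $A^2=\{d/(100N)\}^{2-2/k}$. Since $\zeta(3-2/k)=2-2/k$, it satisfies $A^2d\le1$ and $A^2\ge cN^{-\zeta}$. Choice (ii) with $d=\lfloor\sqrt n\rfloor$ satisfies $A^2d\le1$ and $A^2\ge c/\sqrt n$. In both cases $d\le n^{2/3}\le p$, which completes the proof. ∎

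## References

Arora, R., Bassily, R., Guzmán, C., Menart, M. and Ullah, E. (2022). Differentially private generalized linear models revisited. *NeurIPS*.

Asi, H., Liu, D. and Tian, K. (2024). Private stochastic convex optimization with heavy tails: Near-optimality from simple reductions. arXiv:2406.02789.

Balle, B., Barthe, G. and Gaboardi, M. (2018). Privacy amplification by subsampling: Tight analyses via couplings and divergences. *NeurIPS*.

Bassily, R., Feldman, V., Guzmán, C. and Talwar, K. (2020). Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*.

Beimel, A., Nissim, K. and Stemmer, U. (2015). Learning privately with labeled and unlabeled examples. *SODA*.

Bun, M. and Steinke, T. (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.

Bun, M., Ullman, J. and Vadhan, S. (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.

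Cai, T. T., Wang, Y. and Zhang, L. (2021). The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy. *Annals of Statistics* 49.

Chang, J., Yang, L., Zha, M. and Zhou, W.-X. (2026). Adapting to noise tails in private linear regression. arXiv:2603.07505.

Dwork, C., Smith, A., Steinke, T., Ullman, J. and Vadhan, S. (2015). Robust traceability from trace amounts. *FOCS*.

Foster, D. J., Rakhlin, A. and Sridharan, K. (2018). Online learning: Sufficient statistics and the Burkholder method. *COLT*.

Hu, L., Ni, S., Xiao, H. and Wang, D. (2022). High dimensional differentially private stochastic optimization with heavy-tailed data. *PODS*.

Jain, P. and Thakurta, A. (2014). (Near) dimension independent risk bounds for differentially private learning. *ICML*.

Kakade, S. M., Shalev-Shwartz, S. and Tewari, A. (2012). Regularization techniques for learning with matrices. *Journal of Machine Learning Research* 13.

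Kamath, G., Liu, X. and Zhang, H. (2022). Improved rates for differentially private stochastic convex optimization with heavy-tailed data. *ICML*.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liu, X., Jain, P., Kong, W., Oh, S. and Suggala, A. S. (2023). Near optimal private and robust linear regression. arXiv:2301.13273.

Lowy, A. (2026). Optimal rates for pure ε-differentially private stochastic convex optimization with heavy tails. arXiv:2604.06492.

Lowy, A. and Razaviyayn, M. (2023). Private stochastic optimization with large worst-case Lipschitz parameter. arXiv:2209.07403.

Rakhlin, A., Sridharan, K. and Tewari, A. (2015). Online learning via sequential complexities. *Journal of Machine Learning Research* 16.

Song, S., Steinke, T., Thakkar, O. and Thakurta, A. (2021). Evading the curse of dimensionality in unconstrained private GLMs. *AISTATS*.

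Talwar, K., Thakurta, A. and Zhang, L. (2014). Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry. arXiv:1411.5417.

Talwar, K., Thakurta, A. and Zhang, L. (2015). Nearly optimal private LASSO. *NeurIPS*.

Ullah, E., Menart, M., Bassily, R., Guzmán, C. and Arora, R. (2024). Public-data assisted private stochastic optimization: Power and limitations. arXiv:2403.03856.

Wang, D., Xiao, H., Devadas, S. and Xu, J. (2020). On differentially private stochastic convex optimization with heavy-tailed data. *ICML*.

Xie, H., Pietrosanu, M., Liu, Y., Tu, W., Jiang, B. and Kong, L. Differentially private regularized stochastic convex optimization with heavy-tailed data. *Statistica Sinica*, doi:10.5705/ss.202022.0282.

Zhao, P., Ma, C., Shen, L., Wang, S. and Fan, R. (2025). On theoretical limits of learning with label differential privacy. arXiv:2502.14309.

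Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *Journal of the American Statistical Association* 110.
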